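# One Check per Round

Claude

*Autonomous unpublished manuscript*

### A Short Proof of Non-Amortizability for a TRACE Variant in Generic Bilinear Groups

## Abstract

An attention mechanism rewards the nodes of an optimistic rollup for executing its blocks. One operator may register many identities, so it matters how much work each further identity requires.

Anchuri, Berger, Campanelli and Mamageishvili prove that their variant of the TRACE mechanism is *non-amortizable* in the generic bilinear group model with a random oracle. For traces of length $N=2^r$ and groups of prime order $p$, proofs under $n$ keys cannot be produced in time $o(n(r-1)\log p/\log\lambda)$, except with negligible probability. Here $n$, $N$ and $\log p$ are polynomially bounded in the security parameter $\lambda$, and $\log p=\omega(\log\lambda)$.

We give a self-contained, one-page proof under the same hypotheses. It combines one verification equation per round with a count of short computations. It needs no symbolic simulation of the group and no analysis of the witness or the cross terms.

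The proof also covers adversaries that know the setup trapdoor, whose secrecy the original paper states to be necessary.

## 1 Introduction

An optimistic rollup depends on someone re-executing its blocks and objecting to incorrect assertions. Attention mechanisms pay for this work: a registered identity submits a proof that it knows the execution trace and may receive a reward. An operator that has executed a block once can submit proofs for all of its identities. The number of independent operators that the reward sustains therefore depends on the cost of one more proof.

**Non-amortizability.** Anchuri, Berger, Campanelli and Mamageishvili [ABCM26] formalize this cost. A proof system is non-amortizable with overhead $\Delta$ if proofs under $n$ keys cannot be produced in time $o(n\Delta)$. Their main cryptographic result [ABCM26, Thm. 3.9] concerns $\Pi_{\mathsf{IPA}}$, a variant of TRACE built from a secure signature scheme and the inner-product argument of Daza, Ràfols and Zacharakis [DRZ20]. In the generic bilinear group model with a random oracle, it gives the overhead $(r-1)\log p/\log\lambda$.

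Their proof first analyzes Bulletproofs, where it determines the formal coefficients of the messages in an accepting transcript. It then extends that analysis to many keys and transfers it to the argument of [DRZ20].

### 1.1 Our Contributions

**A direct proof.** We prove that theorem for the same protocol, in the same model and parameter range, and for every distribution of traces (Theorem 3.2). The proof invokes no earlier result. Its only algebraic ingredient is that a quadratic has at most two roots.

**The trapdoor may be public.** The same proof allows the adversary to hold the setup trapdoor and polynomially many precomputed group elements that are independent of the random oracle. Conversely, with the trapdoor and $n\ge\lambda$ identities, the inner-product proofs can be computed with a number of group operations that matches the bound up to a constant (Proposition 4.1).

**Roadmap.** Section 2 explains the idea and discusses earlier work. Section 3 gives the model, the construction and the theorem, and Section 4 describes the limits of the method. Appendices A and B contain the complete proofs.

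## 2 Overview

Each round of the inner-product argument halves the witness and the commitment keys using a challenge $c$. The prover sends two kinds of group elements. The *cross terms* depend on the witness. The *folded generators* are the first entries of the halved keys, and they spare the verifier from folding the keys itself.

**The original proof counts cross terms.** No single verification equation determines a cross term. The proof in [ABCM26] therefore needs four preparatory steps:

1. Couple the generic group to a symbolic one, using the secrecy of the trapdoor.
2. Show, by induction over the rounds, that acceptance forces the cross terms to have their honest formal coefficients.
3. Show that the folded witness does not vanish.
4. Expand each round's cross terms as a Laurent polynomial in the preceding challenge, and show that it is nonconstant.

Only then can the challenges be recovered from a description of the adversary's computation.

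**We count folded generators.** The verifier checks each folded generator directly with a pairing. In terms of discrete logarithms, the check says that consecutive generators $s,s'$ of the second key satisfy

$$s'=s\,(c+y\,c^2),$$

where $y$ is a coordinate of the trapdoor. This holds exactly, in every accepting proof. If $s\neq0$, the two generators leave at most two possibilities for $c$. This observation replaces all four steps.

It remains to compare two quantities. A sequence of $T$ group operations with $nr$ marked outputs has a description of $O((T+nr)\log\lambda)$ bits. With $nr$ more bits, that description determines $nr$ random challenges of about $\log p$ bits each. So $T$ must be at least of order $nr\log p/\log\lambda$.

### 2.1 Related Work

The closest work is [ABCM26], which contains the only earlier proof we know of. We keep its final step, which counts the entire execution at once and takes a union bound over the oracle queries that supply the challenges [ABCM26, Prop. A.5]. Its authors also note that the folded generators are forced by verification and depend on the challenges, but they leave them out of the count [ABCM26, App. A.4]. What we add is that these elements suffice on their own, and that they can be counted as actual group elements with the trapdoor fixed.

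Counting short computations is the classical way to bound the length of addition chains, as in Erdős [Erd60] and Pippenger [Pip80]. Brickell, Gordon, McCurley and Wilson [BGMW95] give matching asymptotic bounds for exponentiation with precomputation. Proposition 4.1 uses the standard fixed-base table found in their work. Schul-Ganz and Segev [SS20] prove a bound of the same shape as the one here, $\Omega(t\lambda/\log\lambda)$, for batch verification of $t$ elements in generic-group accumulators.

Resistance to amortization also arises in the work of Kattis and Bonneau [KB20], who use the generation of succinct proofs as a proof of work. Maleki et al. [MSLS26] obtain a per-identity cost from delay functions evaluated in separate groups of unknown order.

## 3 Non-Amortizability of the TRACE Variant

### 3.1 The Model

We use the model of [ABCM26, Sec. 3.2 and App. A]. Logarithms are binary.

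**Generic bilinear groups.** The groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ have prime order $p$. We write $[a]_t$ for the element of $\mathbb G_t$ with discrete logarithm $a\in\mathbb F_p$, so the pairing satisfies $e([a]_1,[b]_2)=[ab]_T$.

Elements are represented by random strings called *handles*. An adversary may ask an oracle to add, subtract or pair handles that it has already received. Every group element in its output must be a handle that it has received. In particular, it obtains new elements of $\mathbb G_1$ only by addition and subtraction in $\mathbb G_1$. Each query, to the group oracle or to the random oracle $\mathcal H$, takes at least one time step.

**Definition 3.1 (Non-amortizability [ABCM26, Def. 3.7]).** Consider the following experiment.

1. Sample a reference string, $n$ independent key pairs $(\mathsf{sk}_j,\mathsf{pk}_j)$ and a trace $E\gets\mathcal D$, all independently of $\mathcal H$.
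2. Give all of these to $\mathcal A^{\mathcal H}$, which outputs a nonce and proofs $\pi_1,\dots,\pi_n$.
3. The adversary *wins* if each $\pi_j$ is accepted under $\mathsf{pk}_j$, for that nonce and the commitment to $E$.

The argument is *non-amortizable with overhead $\Delta$ over $\mathcal D$* if, for every polynomially bounded $n\geq1$, every adversary running in time $o(n\Delta)$ wins with negligible probability.

### 3.2 The Construction

We recall the parts of $\Pi_{\mathsf{IPA}}$ [ABCM26, Figs. 2 and 3] that we use. Let $N=2^r\ge2$.

**Setup and keys.** Setup samples a trapdoor $\mathbf x,\mathbf y\in\mathbb F_p^r$, whose distribution will not matter. We number the coordinates in the order in which the rounds use them. The reference string contains $[\mathbf x]_2$, $[\mathbf y]_2$ and two commitment keys. These keys encode in $\mathbb G_1$ the $N$ multilinear monomials in $\mathbf x$ and in $\mathbf y$, respectively, and each begins with $[1]_1$.

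The commitment $\mathsf{cm}$ to $E\in\mathbb F_p^N$ is its Pedersen commitment under the first key. An identity is a key pair of a correct, existentially unforgeable signature scheme.

**Proofs.** A proof consists of a scalar $v$, an $r$-round inner-product proof for a statement $X$ determined by $\mathsf{cm}$ and $v$, and a signature. Its *label* and its *challenges* are

$$\theta=\mathcal H(\mathsf{claim},\mathsf{cm},\mathsf{pk},v,\mathsf{nonce}),\qquad c_i=\mathcal H(\theta,X,i,\tau_i)\quad(1\le i\le r),$$

where $\tau_i$ is the transcript preceding the $i$-th challenge. Oracle inputs are encoded unambiguously. As in [ABCM26], answers to label queries are uniform in $\{0,1\}^\lambda$ and answers to challenge queries are uniform in $\mathbb F_p^\times$.

In round $i$ the prover sends four cross terms in $\mathbb G_1$ and two scalars. It then obtains $c_i$ and sends one folded generator in $\mathbb G_1$ for each key. The honest prover forms these six group elements as linear combinations of key entries, with coefficients computed efficiently from $E$ and the challenges so far.

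**Verification.** Let $[s_i]_1$ be the folded generator sent for the second key in round $i$, and let $s_0=1$. For every $1\le i\le r$, the verifier checks

$$e\bigl([s_i]_1-c_i[s_{i-1}]_1,\ [1]_2\bigr)=e\bigl(c_i^2[s_{i-1}]_1,\ [y_i]_2\bigr).\tag{1}$$

Its other checks can only lower the adversary's chance of winning, and we do not use them.

**Theorem 3.2 (Non-amortizability of $\Pi_{\mathsf{IPA}}$).** *Suppose that $N=2^r\ge2$ and $\log p$ are polynomially bounded in $\lambda$, and that $\log p=\omega(\log\lambda)$. In the generic bilinear group model with a random oracle, $\Pi_{\mathsf{IPA}}$ is non-amortizable over every distribution $\mathcal D$, with overhead*

$$\Delta=\frac{r\log p}{\log\lambda}.$$

*More generally, for polynomially bounded $n$, an adversary wins with negligible probability whenever it makes $o(n\Delta)$ operations in $\mathbb G_1$ and polynomially many queries to $\mathcal H$. This holds even if its input includes the trapdoor and polynomially many further handles chosen independently of $\mathcal H$.*

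The proof is in Appendix A. Since $r>r-1$, the first assertion implies [ABCM26, Thm. 3.9]. For $r\ge2$ the two overheads have the same order.

## 4 The Role of the Trapdoor and the Limits of the Method

In [ABCM26, App. A.4], secrecy of the trapdoor is said to be necessary, on the grounds that its holder can complete a round in $O(\log p)$ group operations. That upper bound is correct, but it is compatible with a lower bound of order $\log p/\log\lambda$ per round. Theorem 3.2 shows that secrecy is not needed for non-amortizability. It is of course still needed for the commitment to be binding.

For a holder of the trapdoor, our count of group operations has the right order.

**Proposition 4.1.** *Take the parameters of Theorem 3.2 and a polynomially bounded $n\ge\lambda$. A polynomial-time adversary that is also given the trapdoor can compute the $n$ honest proofs, apart from their signatures, with $O(n\Delta)$ operations in $\mathbb G_1$.*

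The proof is in Appendix B. A larger overhead for the inner-product proofs must therefore use the secrecy of the trapdoor or charge for work other than operations in $\mathbb G_1$.

Our method needs the folded generators to appear in the proof, and Bulletproofs does not send them. We thus neither use nor reprove the warm-up results on Bulletproofs [ABCM26, Thm. A.4 and Prop. A.5].

## 5 Conclusion

In the generic bilinear group model with a random oracle, the pairing checks that make the verifier of $\Pi_{\mathsf{IPA}}$ fast also force every identity to do its own work. They tie the challenges to group elements that the prover must compute, and counting gives an overhead logarithmic in the trace length. Whether a secret trapdoor forces an overhead closer to the honest prover's linear cost, as asked in [ABCM26], is not settled here.

## A Proof of Theorem 3.2

Since $n\Delta$ is polynomially bounded, the second assertion implies the first. Let $\mathcal A$ receive $B$ handles in $\mathbb G_1$ and make at most $T=o(n\Delta)$ operations there. Put $M=B+T$ and $m=nr$. Run $\mathcal A$ and then the $n$ verifiers, and let $q$ bound their total number of queries to $\mathcal H$. Both $M$ and $q$ are polynomially bounded.

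Draw independent uniform $u_1,\dots,u_q\in\mathbb F_p^\times$, independently of the trapdoor and of the input of $\mathcal A$. Answer the $t$-th distinct challenge query with $u_t$. This does not change the distribution of the experiment.

*Exceptional events.* Each of the following has negligible probability.

- **(a)** Two of the $n$ public keys coincide. A forger can generate a key pair of its own and sign with it, and by correctness it succeeds whenever its public key equals the target key. So any two given keys coincide with negligible probability.
- **(b)** Two distinct label queries receive the same answer. This has probability at most $q^2/2^\lambda$.
- **(c)** $1+y_iu_t=0$ for some $i$ and $t$. This has probability at most $rq/(p-1)$.

*What winning implies.* Suppose that $\mathcal A$ wins and none of these events occurs. Let $c_{j,i}$ and $[s_{j,i}]_1$ be the challenge and the second key's folded generator in round $i$ of proof $j$. By (1),

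$$s_{j,0}=1,\qquad s_{j,i}=s_{j,i-1}\,c_{j,i}\,(1+y_ic_{j,i})\qquad(1\le j\le n,\ 1\le i\le r).\tag{2}$$

Since (c) fails, every $s_{j,i}$ is nonzero. Since (a) and (b) fail, the $n$ labels are distinct. Each challenge query contains its label and its round number, so the $m$ challenges answer $m$ distinct queries. Hence the vector $\mathbf c=(c_{j,i})$ satisfies

$$\mathbf c=(u_{t_1},\dots,u_{t_m})\quad\text{for some distinct }t_1,\dots,t_m\in\{1,\dots,q\}.\tag{3}$$

*Counting.* Fix the trapdoor and the $B$ input elements of $\mathbb G_1$. Consider every list that starts with these elements and is extended $T$ times by the sum or difference of two earlier entries. There are at most $(2M^2)^T$ such lists, each of length $M$.

Call $\mathbf s\in(\mathbb F_p^\times)^m$ *reachable* if a single such list contains all the elements $[s_{j,i}]_1$. At most $(2M^2)^TM^m$ vectors are reachable. The vector output by $\mathcal A$ in the execution above is one of them, since a computation with fewer than $T$ operations can be padded.

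Let $\mathcal C$ be the set of all $\mathbf c\in(\mathbb F_p^\times)^m$ that satisfy (2) for some reachable $\mathbf s$. Given $\mathbf s$, each $c_{j,i}$ is a root of

$$y_iZ^2+Z-s_{j,i}/s_{j,i-1}.$$

This polynomial is nonzero, because its linear coefficient is $1$, so it has at most two roots. Therefore

$$|\mathcal C|\le(2M^2)^T(2M)^m.$$

*Union bound.* The set $\mathcal C$ does not depend on $u_1,\dots,u_q$. For each of the at most $q^m$ choices of distinct indices in (3), the vector $(u_{t_1},\dots,u_{t_m})$ is uniform in $(\mathbb F_p^\times)^m$. It lies in $\mathcal C$ with probability $|\mathcal C|/(p-1)^m$. So, whatever values we fixed, the probability that $\mathcal A$ wins and no exceptional event occurs is at most

$$\varepsilon=(2M^2)^T\left(\frac{2Mq}{p-1}\right)^{m}.$$

By hypothesis, $T\log\lambda=o(m\log p)$ and $\log\lambda=o(\log p)$. Hence

$$\log\varepsilon= O\bigl((T+m)\log\lambda\bigr)-m\log(p-1)=-(1-o(1))\,m\log p.$$

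Thus $\varepsilon\le p^{-1/2}$ for all large $\lambda$, which is negligible. $\qquad\blacksquare$

## B Proof of Proposition 4.1

Let $d=\lceil\log p/\log\lambda\rceil$. Starting from $[1]_1$, tabulate $[a\lambda^k]_1$ for $0\le a\le\lambda$ and $0\le k<d$. One subtraction gives $[0]_1$. Each value of $k$ takes $\lambda-1$ additions and ends with the element $[\lambda^{k+1}]_1$ needed for the next. The table therefore costs at most $\lambda d$ operations.

Every $z\in\{0,\dots,p-1\}$ has at most $d$ digits in base $\lambda$. Given $z$, the element $[z]_1$ now costs at most $d$ additions.

The trapdoor gives the discrete logarithm of every key entry. The adversary can therefore run the honest prover on discrete logarithms, using the table to produce each group element when it has to be hashed or sent. The elements to be produced are $\mathsf{cm}$ and six per round of each proof. This takes polynomial time, and since $n\ge\lambda$, the number of operations in $\mathbb G_1$ is at most

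$$(\lambda+1+6nr)\,d\le8nrd=O(n\Delta).\qquad\blacksquare$$
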